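# Limits of Gaussian Latent Uncertainty Sets in Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-policies can be prepared for distribution shift by training them against an adversary that perturbs the latent Gaussian of a generative task model. We determine how far this approach can be improved by a better generative model. We consider $n$ equally likely tasks, Gaussian adversaries $Q$ with $D_{\rm KL}(\text{prior}\|Q)\le\epsilon$, and every decoder, of any latent dimension, that reproduces the training distribution. At a fixed radius, the extra mass that the best decoder can guarantee on an arbitrary half of the tasks is $n^{-\min\{1/2,1/v\}+o(1)}$, where $v$ is the largest latent variance allowed. Direct re-weighting adds a constant. We then study goal reaching with stochastic transitions, a decoder fixed before the dynamics, and test shifts of likelihood ratio at most $L$. With full covariances, the worst-case regret ratio of the entire population of robust meta-policies has a sharp threshold at radius $(\frac12+o(1))\ln n$. Below it, the ratio tends to $(1+\sqrt L)/2$, which non-robust training already achieves. Above it, a suitable decoder brings the ratio to $1$. With diagonal covariances and polynomial latent dimension, the threshold is $n$ up to logarithmic factors.

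## 1 Introduction

A meta-policy learns where to explore from its training tasks, so it can adapt slowly when deployment favors tasks it has learned to neglect. Consider a robot that searches a building for a goal. If the rooms it rarely reaches become common destinations, its search time grows. Robust training anticipates this by letting an adversary move probability onto those rooms. This only works if the adversary can express the shift, and the difficult rooms may be scattered irregularly.

DiAMetR, the algorithm of Ajay et al. [2], trains one meta-policy for each of several robustness levels and selects among them at test time. Its generative variant fits a decoder that maps a standard Gaussian to tasks. The adversary then replaces that Gaussian by another one within a KL budget. Ajay et al. ask whether such a model proposes useful task distributions, and find experimentally that it does for several structured shifts. One might expect any remaining gaps to close with a richer decoder or a larger latent space. Is that so?

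We show that it is not. The obstacle is a property of Gaussians: from $O(\ln^2 n)$ samples of an unknown Gaussian, one can manufacture a very large number of samples that have exactly its law and are nearly independent in pairs. A short sample therefore summarizes the adversary's effect on the tasks. That sample carries too little information to identify an irregular set of $n/2$ tasks, whatever the decoder does.

The contribution of this paper is an inequality that makes this precise (Theorem 4.1), and two consequences for decoders that reproduce a uniform training distribution. Theorem 4.2 gives the rate at which the best such decoder loses its ability to re-weight tasks. Theorem 5.1 locates the radius at which a population of robust meta-policies first improves on non-robust training, in the worst case over stochastic goal-reaching problems and shifts of bounded likelihood ratio. Explicit decoders show that both are sharp to the stated precision.

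## 2 Related Work

Robust meta-RL methods differ in how they represent shifted task distributions. Greenberg et al. [6] optimize conditional value at risk, which corresponds to the likelihood-ratio ball that is our benchmark in Section 5. Ajay et al. [2] use either direct re-weighting or a latent Gaussian. Their Proposition 4.1 quantifies the cost of choosing the wrong radius when the adversary ranges over a whole total variation ball. We allow the radius to be chosen perfectly and study the cost of the parameterization.

Generative uncertainty sets have also been built from neural adversaries [8], Wasserstein perturbations of latent codes [12], normalizing flows [16], and perturbed generative models [17]. The closest statement to ours that we know is in Brenner and Amin [4]. They note that an *unrestricted* latent KL ball decodes exactly onto the KL ball around the model distribution, for any measurable decoder. We show that after restriction to Gaussians, no decoder comes close to this. Known limits on Gaussian pushforwards [13, 14] assume a Lipschitz decoder and concern fitting one distribution. Ours assume no regularity and concern the family of distributions that one decoder can reach.

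Our proof uses several existing ideas. Controlling a supremum by a PAC-Bayesian change of measure goes back to Audibert and Catoni [3], and our use of it is closest to Aden-Ali's bound for random tensors [1]. There, vector parameters are smoothed by adding noise. To handle unknown covariances, we instead recombine a few samples with random signs, in the spirit of the pairwise independent sampling used to prove the Goldreich–Levin theorem [5]. We also use Gaussian hypercontractivity [10, 11] and the $\ell_1+\ell_2$ splitting of Montgomery-Smith [9].

## 3 Preliminaries

**Latent uncertainty sets.** The tasks are $[n]=\{1,\dots,n\}$ with $n\ge3$, and the training distribution $p$ is uniform. For a continuous task space, read each task as one of $n$ cells of equal training probability. Let $\gamma=\mathcal N(0,I_d)$. A *decoder* $G$ assigns to each $z\in\mathbb R^d$, measurably, a distribution $G(\cdot\mid z)$ on $[n]$. A latent distribution $Q$ induces the task distribution $GQ=\mathbb E_{z\sim Q}G(\cdot\mid z)$. We call $G$ *exact* if $G\gamma=p$. As in [2], the adversary chooses from

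$$\mathcal Q_\epsilon=\{Q=\mathcal N(\mu,\Sigma):D_{\rm KL}(\gamma\|Q)\le\epsilon\}.$$

We treat both the *full* family, with arbitrary $\Sigma\succ0$, and the *diagonal* family. Let $v_\epsilon\ge1$ solve $\ln v+1/v-1=2\epsilon$. This is the largest variance available in $\mathcal Q_\epsilon$.

**Goal-reaching meta-RL.** The tasks share a finite MDP with a finite horizon, and task $g$ asks the agent to end an episode in state $g$. An exploratory policy $\pi$ does so with probability $\rho_\pi(g)$ and is repeated until it succeeds. Following [2, 7], regret is the expected number of episodes needed:

$$\operatorname{Regret}(\pi,q)=\mathbb E_{g\sim q}[1/\rho_\pi(g)].$$

Every goal is reachable, and the attainable vectors $\rho_\pi$ form a compact convex set. Unlike the analysis in [2], we allow stochastic transitions. With deterministic transitions and uniform $p$, uniform exploration is optimal at every radius. The robust meta-policy $\pi^\epsilon$ is any minimizer of

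$$\mathcal R_\epsilon(\pi)=\sup_{Q\in\mathcal Q_\epsilon}\operatorname{Regret}(\pi,GQ).$$

**Notation.** We write $q_T$ for the restriction of the vector $q$ to $T$, $U_S$ for the uniform distribution on $S$, and $\bar\Phi$ for the standard normal upper tail.

## 4 Which Shifts Can a Latent Adversary Express?

We first give a bound that holds for every decoder, and then optimize over decoders.

### 4.1 A Bound for Arbitrary Decoders

Define

$$I_\epsilon=\begin{cases}8e^{2\epsilon+1}\ln^2n&\text{for the full family,}\\ 1+\epsilon\,\big(161\ln^2n+\ln(d+1)\big)&\text{for the diagonal family.}\end{cases}$$

**Theorem 4.1.** *Fix either family, any decoder $G$ (exact or not), and $\zeta\in(0,1)$. Let $S$ be a uniformly random $s$-element subset of $[n]$. With probability at least $1-\zeta$, the following holds simultaneously for all $\epsilon\ge0$, all $q=GQ$ with $Q\in\mathcal Q_\epsilon$, and all $T\subseteq[n]$:*

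$$q(S)\le\frac sn+q(T)+\sqrt{6\Big(I_\epsilon+\ln\frac2\zeta\Big)\Big(\|q_{T^c}\|_2^2+\frac1n\Big)}.\tag{1}$$

To interpret the bound, let $T$ consist of the $t$ heaviest tasks of $q$. Every other task has mass at most $1/t$, so

$$q(S)\le\frac sn+q(T)+\sqrt{\frac{12\,(I_\epsilon+\ln(2/\zeta))}{t}}.\tag{2}$$

Thus the adversary can add constant mass to a typical set only by placing constant mass on $O(I_\epsilon)$ individual tasks. For the full family, the latent dimension does not appear at all. Since exactness is not assumed, $[n]$ may also include tasks that the model imagines outside the training support.

### 4.2 Analysis of the Best Decoder

For even $n$, the mass that the best decoder can add to every half of the tasks is

$$\Delta_n(\epsilon)=\sup_{d,\ G\text{ exact}}\ \min_{|S|=n/2}\ \sup_{Q\in\mathcal Q_\epsilon}GQ(S)-\frac12 .$$

For comparison, direct re-weighting under $D_{\rm KL}(p\|q)\le\epsilon$ adds $\frac12\sqrt{1-e^{-2\epsilon}}$, for every such $n$.

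**Theorem 4.2.** *Let $\epsilon_c=(2\ln2-1)/4$, the radius at which $v_\epsilon=2$. For both families, as $n\to\infty$ through even integers:*

*(a) If $0<\epsilon<\epsilon_c$ is fixed, then $\Delta_n(\epsilon)=\Theta(\ln n/\sqrt n)$.*

*(b) If $\epsilon\ge\epsilon_c$ is fixed, then $\Delta_n(\epsilon)=n^{-1/v_\epsilon+o(1)}$.*

*(c) If $\epsilon_n-\frac12\ln\ln n\to-\infty$, then $\Delta_n(\epsilon_n)\to0$. If $\epsilon_n-\frac12\ln\ln n\to+\infty$, then $\Delta_n(\epsilon_n)\to\frac12$.*

The single decoder $z\mapsto\arg\max_g z_g$ attains all three rates. Below $\epsilon_c$, the adversary slightly inflates many variances. Above $\epsilon_c$, it spends its whole budget on one task. Allowing mixtures of admissible Gaussians changes nothing, because $GQ(S)$ is linear in $Q$.

Part (c) might suggest that a slowly growing radius repairs the method. However, by (2), the mass gained near that radius sits on polylogarithmically many tasks. We next show that such concentrated shifts can steer training toward the wrong policy.

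## 5 Regret of a Population of Meta-Policies

Let $L\ge2$ be an integer dividing $n$. We consider test distributions in $\mathcal B_L=\{q:q(g)\le L/n\text{ for all }g\}$ and compare with the robust optimum

$$V_L=\min_\pi\max_{q\in\mathcal B_L}\operatorname{Regret}(\pi,q).$$

We give the method a meta-policy for *every* radius up to $\epsilon$, together with an oracle that selects the best one for the test distribution:

$$\operatorname{Ratio}(G,\epsilon)=\sup_{\text{MDPs}}\ \frac1{V_L}\,\sup_{q\in\mathcal B_L}\ \inf_{0\le\epsilon'\le\epsilon}\operatorname{Regret}(\pi^{\epsilon'},q).$$

A lower bound on this ratio applies to every grid of radii in $[0,\epsilon]$ and every rule for selecting a member, including Thompson sampling. The decoder is fixed before the MDP, as is natural when it models only the distribution of goals.

**Theorem 5.1.** *Fix $L\ge2$ and $\delta>0$. There is $C=C(L,\delta)$ such that the following hold for every multiple $n\ge C$ of $L$.*

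*(a) For every exact decoder and every $\epsilon\ge0$, $\operatorname{Ratio}(G,\epsilon)\le\frac{1+\sqrt L}2$. The non-robust policy $\pi^0$ alone achieves this bound.*

*(b) For every exact decoder, $\operatorname{Ratio}(G,\epsilon)\ge\frac{1+\sqrt L}2-\delta$ whenever*

$$\epsilon\le\tfrac12\ln n-\ln\ln n-C\quad\text{(full)},\qquad\epsilon\le\frac n{C(\ln^2n+\ln d)}\quad\text{(diagonal)}.$$

*The bound is witnessed by a one-step MDP with two actions in which $\pi^{\epsilon'}=\pi^0$ for all $\epsilon'\le\epsilon$.*

*(c) There is an exact stochastic decoder with $d=n$ for which $\operatorname{Ratio}(G,\epsilon)\le1+\delta$ whenever*

$$\epsilon\ge\tfrac12\ln n+C\quad\text{(full)},\qquad\epsilon\ge Cn\quad\text{(diagonal)}.$$

Below the threshold, the whole population has essentially the worst-case guarantee of non-robust training. The test shifts have constant size, yet the required latent radius grows with the number of tasks. The covariance structure matters a great deal: at polynomial latent dimension, full covariances need a logarithmic radius and diagonal covariances need a nearly linear one.

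## 6 Discussion

At a fixed radius, neither a better decoder nor a larger latent space lets a Gaussian adversary imitate general re-weighting. To obtain that guarantee, one must let the radius grow or change the adversary, for example by making it non-Gaussian or letting it modify the decoder.

These results are asymptotic in $n$ and concern irregular shifts. They do not conflict with the experiments of [2], where shifts follow one structured parameter. Theorem 5.1(b) also does not cover decoders designed with knowledge of the dynamics. Two quantitative gaps remain in that theorem: an additive $\ln\ln n$ for full covariances and a factor $\ln^2n+\ln d$ for diagonal ones.

## A Proof of Theorem 4.1

**Summary of proof:** We 1) build an unbiased estimate of $GQ$ from a short latent sample, with controlled second moments, 2) bound the information in that sample, and 3) transfer a tail bound for random subsets to all Gaussians at once by a change of measure.

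Throughout, $m=\lceil3\ln^2n\rceil\le4\ln^2n$.

We use Gaussian hypercontractivity ([10]; [11, Section 11.1]) in the following form. If $Z,Z'$ are jointly Gaussian, each has law $Q=\mathcal N(\mu,\Sigma)$, and their cross-covariance is $\kappa\Sigma$, then for measurable $f,h\ge0$,

$$\mathbb E[f(Z)h(Z')]\le\|f\|_{L^{1+|\kappa|}(Q)}\,\|h\|_{L^{1+|\kappa|}(Q)}.\tag{3}$$

The usual statement has $Q=\gamma$ and $\kappa\ge0$. An affine change of variables and a reflection give (3).

**Lemma A.1.** *For each decoder $G$ there is a measurable map from $X\in(\mathbb R^d)^{2m}$ to distributions $k_X$ on $[n]$ with the following property. For every nondegenerate Gaussian $Q$, if $q=GQ$ and $X\sim Q^{\otimes2m}$, then*

$$\mathbb E\,k_X=q,\qquad\mathbb E\,k_X(g)^2\le6\max\{q(g),1/n\}^2\quad\text{for all }g.$$

*Proof.* Write $X=(Z_1,\dots,Z_{2m})$ and set $c=\sqrt{\frac1{2m}(1-\frac1{2m})}$. For $\sigma\in\{\pm1\}^m$, define

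$$Z_\sigma=\frac1{2m}\sum_{j=1}^{2m}Z_j+c\sum_{j=1}^m\sigma_j(Z_{2j-1}-Z_{2j}),\qquad k_X=2^{-m}\sum_\sigma G(\cdot\mid Z_\sigma).$$

The coefficients in $Z_\sigma$ sum to $1$, and so do their squares. Hence $Z_\sigma\sim Q$ and $\mathbb Ek_X=q$. The cross-covariance of $Z_\sigma$ and $Z_{\sigma'}$ is $\kappa\Sigma$, where

$$\kappa=\frac1{2m}+\Big(1-\frac1{2m}\Big)\frac{\langle\sigma,\sigma'\rangle}m .$$

Let $f=G(g\mid\cdot)$, which takes values in $[0,1]$, and let $a=\max\{q(g),1/n\}$. By (3),

$$\mathbb E[f(Z_\sigma)f(Z_{\sigma'})]\le a^{2/(1+|\kappa|)}\le a^{2-2|\kappa|}\le a^2n^{2|\kappa|}.$$

Now average over independent uniform $\sigma,\sigma'$. Since $\mathbb Ee^{\lambda|\langle\sigma,\sigma'\rangle|}\le2e^{m\lambda^2/2}$,

$$\mathbb E\,n^{2|\kappa|}\le2\exp\Big(\frac{\ln n+2\ln^2n}m\Big)\le2e<6.\qquad\square$$

**Lemma A.2.** *Every $Q\in\mathcal Q_\epsilon$ satisfies $D_{\rm KL}(Q\|\gamma)\le e^{2\epsilon+1}$. Moreover, for each family there is a probability measure $\nu$, independent of $\epsilon$ and $Q$, such that $D_{\rm KL}(Q^{\otimes2m}\|\nu)\le I_\epsilon$ for all $Q\in\mathcal Q_\epsilon$.*

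*Proof.* In an eigenbasis of $\Sigma$, write $Q=\bigotimes_iQ_i$ with $Q_i=\mathcal N(\mu_i,v_i)$. Then $D_{\rm KL}(\gamma\|Q)=\sum_i a_i\le\epsilon$ and $D_{\rm KL}(Q\|\gamma)=\sum_i b_i$, where

$$a_i=\tfrac12\Big(\ln v_i+\frac{1+\mu_i^2}{v_i}-1\Big),\qquad b_i=\tfrac12\big(v_i+\mu_i^2-1-\ln v_i\big).$$

Drop the index. Maximizing the middle expression below over $v$ gives

$$1+\mu^2+v=v(2a+2-\ln v)\le e^{2a+1}.\tag{4}$$

If $v\ge1$, then $2(va-b)=(v+1)\ln v-2(v-1)\ge0$, and also $b\le\frac12(v+\mu^2)$. If $v<1$, then $2(a-b)\ge2\ln v+1/v-v\ge0$. In both cases, using (4),

$$b\le\min\{a,\tfrac12\}\,e^{2a+1}\le e\,(e^{2a}-1).\tag{5}$$

The last step uses $1-e^{-x}\ge\frac12\min\{x,1\}$. Since $e^x-1$ is superadditive on $[0,\infty)$, summing gives $\sum_i b_i\le e^{2\epsilon+1}$. For the full family, $\nu=\gamma^{\otimes2m}$ now suffices.

For the diagonal family, let $\mathsf C$ be the standard Cauchy law. Under $\nu$, make the $d$ latent coordinates independent, and give the $2m$ values of each coordinate the law

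$$\tfrac d{d+1}\,\mathcal N(0,1)^{\otimes2m}+\tfrac1{d+1}\,\mathsf C^{\otimes2m}.$$

The divergence is a sum over coordinates. If $a\le1$, comparison with the first component and (5) bound the contribution by $2me^3a+1/d$.

If $a>1$, we compare with the second component. Since $1/v\ge-2\ln v$, we have $-\ln v\le\ln v+1/v\le2a+1$. By Jensen's inequality and (4),

$$D_{\rm KL}(Q_i\|\mathsf C)=\tfrac12\ln\frac{\pi}{2ev}+\mathbb E_{Z\sim Q_i}\ln(1+Z^2)\le\tfrac32(2a+1)\le e^3a.$$

The contribution is then at most $2me^3a+a\ln(d+1)$. Summing, and using $2me^3\le161\ln^2n$, gives $I_\epsilon$. $\square$

Put $\beta=s/n$. For a distribution $k$ on $[n]$, let $Y(k,S)$ be the least $y\ge0$ such that

$$k(S)-\beta\le k(T)+y\|k_{T^c}\|_2\quad\text{for all }T\subseteq[n].\tag{6}$$

This is a measurable function of $k$, and it is at most $\sqrt n$ by Cauchy–Schwarz.

**Lemma A.3.** *For every fixed $k$, $\mathbb E_S\,e^{Y(k,S)^2}\le2$.*

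*Proof.* Let $u\in[0,\infty)^n$ and $\lambda>0$. Expand $\prod_g\big(1+1_S(g)(e^{\lambda u_g}-1)\big)$ and use $\Pr(J\subseteq S)\le\beta^{|J|}$. Together with Hoeffding's lemma, this gives

$$\mathbb E\,e^{\lambda\sum_{g\in S}u_g}\le\prod_g\big(1-\beta+\beta e^{\lambda u_g}\big)\le e^{\lambda\beta\sum_gu_g+\lambda^2\|u\|_2^2/8}.$$

Therefore $\Pr\big(\sum_g(1_S(g)-\beta)u_g>y\|u\|_2\big)\le e^{-2y^2}$.

Fix $y$ and choose $T$ to minimize the right side of (6). This choice does not depend on $S$. If $Y>y$, then (6) fails for this $T$, so

$$\sum_{g\notin T}(1_S(g)-\beta)k(g)>y\|k_{T^c}\|_2 .$$

Hence $\Pr(Y>y)\le e^{-2y^2}$, and $\mathbb Ee^{Y^2}\le1+\int_0^\infty e^xe^{-2x}\,dx=2$. $\square$

We now combine the lemmas. By Lemma A.3, Fubini's theorem and Markov's inequality, with probability at least $1-\zeta$ the set $S$ satisfies

$$\mathbb E_{X\sim\nu}\,e^{Y(k_X,S)^2}\le2/\zeta.$$

Fix such an $S$ and any $Q\in\mathcal Q_\epsilon$. The Donsker–Varadhan inequality states that $\mathbb E_PF\le D_{\rm KL}(P\|\nu)+\ln\mathbb E_\nu e^F$ for bounded $F$. With Lemma A.2, it gives

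$$\mathbb E_{X\sim Q^{\otimes2m}}\,Y(k_X,S)^2\le I_\epsilon+\ln(2/\zeta).$$

Take expectations in (6) with $k=k_X$ and $y=Y(k_X,S)$. By Cauchy–Schwarz,

$$q(S)-\beta\le q(T)+\sqrt{\mathbb EY^2\cdot\sum_{g\notin T}\mathbb Ek_X(g)^2}.$$

Lemma A.1 bounds the sum by $6(\|q_{T^c}\|_2^2+1/n)$, which proves (1). $\blacksquare$

## B Proof of Theorem 4.2

**Summary of proof:** We 1) bound how concentrated $GQ$ can be, 2) insert this into Theorem 4.1 to get upper bounds for the full family, and 3) match them with diagonal Gaussians. Since the diagonal family is contained in the full family, this covers both.

Write $W=e^{2\epsilon+1}$, and note that $v_\epsilon\le W$.

**Lemma B.1.** *Let $G$ be exact, $Q\in\mathcal Q_\epsilon$, $0<\theta<1/v_\epsilon$, and $\alpha=1/(1-\theta)$. Then*

$$\|GQ\|_\alpha\le n^{-\theta}\exp\Big(\frac{\theta W}{1-\theta v_\epsilon}\Big).$$

*Proof.* We use the Rényi divergence $D_\alpha(P\|P')=\frac1{\alpha-1}\ln\mathbb E_{P'}(dP/dP')^\alpha$. It is additive over products and cannot increase under a Markov kernel [15]. Let $\psi(x)=x-1-\ln x=\int_1^x\frac{t-1}t\,dt$, so that

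$$\frac{(x-1)^2}{2\max\{1,x\}}\le\psi(x)\le\frac{(x-1)^2}{2\min\{1,x\}}.$$

Consider one eigen-coordinate $\mathcal N(\mu,v)$ of $Q$, where $v\le v_\epsilon$. Put $u=1-(\alpha-1)(v-1)=\alpha(1-\theta v)$. Then $\min\{1,u\}\ge\alpha(1-\theta v_\epsilon)>0$, and so

$$\frac{\psi(u)}{\alpha-1}\le\frac{\theta(v-1)^2}{2(1-\theta v_\epsilon)}\le\frac{\theta v_\epsilon}{1-\theta v_\epsilon}\,\psi(v).$$

Evaluating the Gaussian integral gives

$$D_\alpha\big(\mathcal N(\mu,v)\|\mathcal N(0,1)\big)=\frac{\mu^2}{2(1-\theta v)}+\frac{\psi(v)}2+\frac{\psi(u)}{2(\alpha-1)}\le\frac{\mu^2+\psi(v)}{2(1-\theta v_\epsilon)}.$$

Sum over coordinates and apply Lemma A.2 to get $D_\alpha(GQ\|p)\le D_\alpha(Q\|\gamma)\le W/(1-\theta v_\epsilon)$. Finally, $\|q\|_\alpha=(e^{D_\alpha(q\|p)}/n)^\theta$ for every $q$. $\square$

**Upper bounds.** Given an exact $G$, choose $S$ as in Theorem 4.1 with $s=n/2$ and $\zeta=1/2$. For fixed $\epsilon$, taking $T=\emptyset$ and using $\|q\|_2^2\ge1/n$ gives

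$$q(S)-\tfrac12\le O(\ln n)\,\|q\|_2 .$$

If $v_\epsilon<2$, Lemma B.1 with $\theta=1/2$ gives $\|q\|_2=O(n^{-1/2})$, which is the bound in (a). If $v_\epsilon\ge2$, every fixed $\theta<1/v_\epsilon$ has $\alpha<2$, so $\|q\|_2\le\|q\|_\alpha=O(n^{-\theta})$. This is the bound in (b). The constants do not depend on $G$ or $d$.

In the first case of (c), $W=o(\ln n)$. Apply (2) with $t=\lceil\sqrt n\rceil$. The square root tends to zero because $I_\epsilon=O(\ln^3n)$. Hölder's inequality and Lemma B.1 with $\theta=1/(2W)$ give

$$q(T)\le t^\theta\|q\|_\alpha\le e\,(t/n)^{1/(2W)}\to0.$$

Since $\gamma\in\mathcal Q_\epsilon$ implies $\Delta_n\ge0$, we conclude that $\Delta_n(\epsilon_n)\to0$.

**Lower bounds.** Let $d=n$ and decode $z$ to $\arg\max_gz_g$. Ties have probability zero, and the decoder is exact by symmetry. Fix $S$ with $|S|=n/2$.

For (a), let $h=\sqrt{2\epsilon/n}$ and multiply the coordinates in $S$ by $1+h$. Each costs $\frac12(x+e^{-x}-1)\le x^2/4\le h^2$, where $x=2\ln(1+h)$. The total cost is at most $\epsilon$. If $M,M'$ are independent maxima of $n/2$ standard normals, then

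$$q(S)=\Pr\big((1+h)M>M'\big)\ge\tfrac12-2^{-n/2}+\Pr\big(M<M'<(1+h)M\big).$$

Choose $y$ with $\bar\Phi(y)=2/n$, so that $y^2\sim2\ln n$. Then $\Pr(M\le y)\le1/e$. Comparing densities gives $\bar\Phi(y+1/y)\le\bar\Phi(y)/e$, so $\Pr(M>y+1/y)\le1/e$. Thus $M\in(y,y+1/y]$ with probability greater than $1/4$.

Split this interval into $J=\lceil1/(hy^2)\rceil$ equal pieces, each of length at most $hy$. By Cauchy–Schwarz and symmetry, with probability at least $1/(32J)$ both maxima lie in the same piece and $M<M'$. On this event $M'<(1+h)M$. Since $hy^2\to0$, we get $q(S)-\frac12=\Omega(hy^2)=\Omega(\ln n/\sqrt n)$.

For (b) and (c), change a single coordinate $g\in S$. By symmetry among the others,

$$q(S)-\frac12=\frac{n\,q(g)-1}{2(n-1)}.$$

For (b), give $z_g$ the law $\mathcal N(0,v_\epsilon)$. With probability at least $1/2$, all other coordinates are below $\sqrt{2\ln n}$. Therefore

$$q(g)\ge\tfrac12\bar\Phi\big(\sqrt{2\ln n/v_\epsilon}\big)=n^{-1/v_\epsilon-o(1)}.$$

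For the second case of (c), give $z_g$ the law $\mathcal N(a\sqrt v,v)$ with $v=2\ln n$. This costs at most $\frac12\ln(2\ln n)+a^2/2$, so the budget allows $a\to\infty$. Then

$$q(g)\ge\Pr(z_g>2\sqrt v)-n\bar\Phi(2\sqrt v)\ge1-\bar\Phi(a-2)-n^{-3}\to1.\qquad\blacksquare$$

## C Proof of Theorem 5.1

**Summary of proof:** Part (a) follows from first-order optimality. For (b), we make one action poor on a scattered set and the other poor on the first small set on which the adversary can concentrate. The adversary always finds the second weakness by the time it can find the first. For (c), the decoder reads a subset of tasks from the largest latent coordinates.

We use one calculation twice. For positive regret vectors $r,r'$, mixing the corresponding visitation vectors gives the convex function $w\mapsto\mathbb E_q\big[((1-w)/r+w/r')^{-1}\big]$. Its derivative at $w=0$ is

$$\mathbb E_q[r-r^2/r'].\tag{7}$$

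**Part (a).** Let $r$ be the regret vector of $\pi^0$, and let $r'$ be that of a policy attaining $V_L$. Since $G$ is exact, $\pi^0$ is optimal for $p$, so (7) is nonnegative at $q=p$. Hence

$$\mathbb E_p\frac{(r-r'/2)^2}{r'}\le\frac{\mathbb E_pr'}4\le\frac{V_L}4 .$$

For $q\in\mathcal B_L$, Cauchy–Schwarz and $q\le Lp$ give

$$\mathbb E_qr\le\frac{\mathbb E_qr'}2+\sqrt{\mathbb E_q\frac{(r-r'/2)^2}{r'}\cdot\mathbb E_qr'}\le\frac{1+\sqrt L}2\,V_L.$$

**Part (b).** We first choose constants depending only on $L$ and $\delta$. Take $1<R<\frac{1+\sqrt L}2$ within $\delta/2$ of the upper limit. Since $(R-\frac12)^2<L/4$, there is $\eta\in(0,1)$ with

$$(1/L+2\eta)(R-\tfrac12)^2<\tfrac14.\tag{8}$$

Set $H=3L/\eta$, and choose $\tau\in(0,1)$ with $R/(1+HL\tau)\ge R-\delta/2$. Let $t=\lfloor\tau n\rfloor$. For $C$ large enough, either hypothesis of (b) implies $t\ge1$ and

$$12(I_\epsilon+\ln4)\le\eta^2t.$$

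Call $q$ *concentrated* if some $t$ tasks have total mass at least $\eta$. By (2) with $\zeta=1/2$, there is a set $S$ of size $n/L$ such that

$$q(S)\le1/L+2\eta\quad\text{for every non-concentrated }q=GQ\text{ with }Q\in\mathcal Q_\epsilon.\tag{9}$$

For fixed $d$, the set $\mathcal Q_\epsilon$ is compact in $(\mu,\Sigma)$, and both $GQ$ and $D_{\rm KL}(\gamma\|Q)$ are continuous on it. Being concentrated is a closed condition. So if some $Q\in\mathcal Q_\epsilon$ gives a concentrated distribution, one such $Q_0$ has the least cost $\epsilon_0=D_{\rm KL}(\gamma\|Q_0)$. Let $T_0$ be a set of $t$ tasks with $GQ_0(T_0)\ge\eta$. If there is no such $Q$, set $T_0=\emptyset$ and $\epsilon_0=\infty$.

Define two vectors:

| | $g\in T_0$ | $g\in S\setminus T_0$ | other $g$ |
|---|---|---|---|
| $r_A(g)$ | $H/2$ | $R$ | $1/2$ |
| $r_B(g)$ | $H$ | $1$ | $1$ |

The MDP has one step and actions $A$ and $B$. Action $j$ reaches goal $g$ with probability $1/(2n\,r_j(g))\le1/n$, and the remaining probability goes to a non-goal state. The regret vector of action $j$ is $2n\,r_j$. A policy is specified by its probability $w$ of playing $B$. By (7), the derivative of its regret under $q$ at $w=0$ is $2nD(q)$, where

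$$D(q)=\tfrac14+\tfrac{H-1}4\,q(T_0)-(R-\tfrac12)^2\,q(S\setminus T_0).$$

Fix $\epsilon'\le\epsilon$, and let $q$ maximize $\mathbb E_qr_A$ over $\{GQ:Q\in\mathcal Q_{\epsilon'}\}$. We claim that $D(q)>0$.

- If $\epsilon'<\epsilon_0$, then $q$ is not concentrated, and the claim follows from (8) and (9).
- If $\epsilon'\ge\epsilon_0$, comparison with $GQ_0$ gives $\frac H2q(T_0)+R\ge\mathbb E_qr_A\ge\frac H2\eta$. Thus $Hq(T_0)\ge3L-2R>L$, and $D(q)\ge\frac14Hq(T_0)-\frac L4>0$.

By convexity, for every $w>0$,

$$\mathcal R_{\epsilon'}(w)\ge\operatorname{Regret}(w,q)\ge\mathcal R_{\epsilon'}(0)+2nwD(q)>\mathcal R_{\epsilon'}(0).$$

So every member of the population, including $\pi^0$, always plays $A$. Since $H/2\ge R$, its regret under $U_S\in\mathcal B_L$ is at least $2nR$. Every $q\in\mathcal B_L$ has $q(T_0)\le L\tau$, so action $B$ shows that $V_L\le2n(1+HL\tau)$. The ratio is therefore at least

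$$\frac R{1+HL\tau}\ge\frac{1+\sqrt L}2-\delta .$$

**Part (c).** Let $d=n$ and $s=n/L$. Let $G(\cdot\mid z)$ be uniform on the indices of the $s$ largest coordinates of $z$, with ties broken by index. This decoder is exact by symmetry, and $GQ\in\mathcal B_L$ for every $Q$. Choose $y>0$ with $1-(L+1)\bar\Phi(y)\ge1/(1+\delta)$.

Fix $S$ with $|S|=s$, and consider $z\sim\mathcal N(\lambda1_S,I)$ with $\lambda\ge2y$. Pair each unselected member of $S$ with a selected non-member. In each pair, either the member's coordinate is at most $y$ or the non-member's coordinate exceeds $y$. The expected number of unselected members is therefore at most $n\bar\Phi(y)$, so $S$ receives mass at least $1-L\bar\Phi(y)$.

For the diagonal family, take $Q=\mathcal N(2y1_S,I)$, at cost $2y^2s\le Cn$.

For the full family, take $Q=\mathcal N(3y1_S,\,I+1_S1_S^\top)$. This amounts to drawing $\lambda\sim\mathcal N(3y,1)$, which falls below $2y$ with probability $\bar\Phi(y)$. Its cost is

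$$\tfrac12\Big(\ln(1+s)+\frac{1+9y^2s}{1+s}-1\Big)\le\tfrac12\ln n+\tfrac92y^2\le\tfrac12\ln n+C.$$

In both cases $GQ(S)\ge1/(1+\delta)$. By symmetry within $S$, $GQ\ge U_S/(1+\delta)$ coordinatewise. The extreme points of $\mathcal B_L$ are exactly the distributions $U_S$ with $|S|=s$. Hence every policy satisfies

$$\frac1{1+\delta}\max_{q\in\mathcal B_L}\operatorname{Regret}(\pi,q)\le\mathcal R_\epsilon(\pi)\le\max_{q\in\mathcal B_L}\operatorname{Regret}(\pi,q).$$

The minimizer $\pi^\epsilon$ therefore has regret at most $(1+\delta)V_L$ on all of $\mathcal B_L$, in every MDP. $\blacksquare$
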